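# Sufficiency for Unbounded Optimal Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order sufficient conditions for a strong minimum are proved for problems of Bolza with variable end-points, nonlinear dynamics, and isoperimetric and mixed constraints. The proposed control need only be integrable, the adjoint arc may blow up at a closed null set $\Sigma$, and no constraint qualification is imposed. The hypotheses are conditions of Legendre, Weierstrass and Gårding type, a one-sided estimate at $\Sigma$, and positivity of a second variation. The theorem contains that of Sánchez Licea for essentially bounded controls and strengthens its conclusion.

A second theorem concerns problems that are regular and superlinear off $\Sigma\neq\emptyset$ and satisfy a controllability estimate and a Hardy-type bound near $\Sigma$. For these, quadratic-type growth holds if and only if the Weierstrass and Jacobi conditions hold in strengthened form and the Lagrange functional grows under variations supported near $\Sigma$. The last condition can be neither omitted nor weakened to strict minimality. For a family of Lagrangians of Ball–Mizel type, we compute the exact threshold of strong minimality of an extremal with no absolutely continuous adjoint arc.

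**Keywords:** optimal control; strong minima; sufficiency; unbounded controls; isoperimetric and mixed constraints; singular minimizers

**MSC:** 49K15

## 1. Introduction

Sánchez Licea [1] studied the problem (P) of minimizing

$$I(z):=l(b)+\int_T L(t,x(t),u(t))\,dt,\qquad T=[t_0,t_1],$$

over triples $z=(x,u,b)$ subject to

$$\dot x=f(t,x,u)\ \text{ and }\ (t,x,u)\in\mathcal R\ \text{ a.e. in }T,\qquad x(t_i)=\Psi_i(b)\quad(i=0,1),\tag{1}$$

$$I_\gamma(z)\le0\quad(1\le\gamma\le k),\qquad I_\gamma(z)=0\quad(k<\gamma\le K).\tag{2}$$

Here $I_\gamma(z):=l_\gamma(b)+\int_TL_\gamma(t,x,u)\,dt$. The set $\mathcal R$ is defined by finitely many relations $\varphi_\alpha(t,x,u)\le0$ $(\alpha\in R)$ and $\varphi_\alpha(t,x,u)=0$ $(\alpha\in S)$. The main theorem of [1] gives sufficient conditions for a strong minimum in which the proposed control is essentially bounded but need not be piecewise continuous.

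Boundedness is also assumed in the other second-order theories known to us. Milyutin and Osmolovskii [2,3] treat regular mixed constraints and broken extremals. Bonnans, Dupuis and Pfeiffer [4] treat bounded strong minima under pure state and mixed constraints. Agrachev and Motta [5] treat piecewise regular extremals.

Minimizers, however, need not have bounded controls. Ball and Mizel [6] found polynomial Lagrangians, strictly convex and superlinear in $\dot x$, with minimizers along which $\dot x$ is unbounded and $L_x$ is not integrable. Davie [7] showed that every closed null set occurs as the set where a minimizer has infinite derivative. A Ball–Mizel minimizer has no absolutely continuous adjoint arc, so even the first-order hypotheses of [1–5] fail. Field and Hamilton–Jacobi methods can still be used, but they require a verification function along the whole arc.

This paper gives a second-order theory that reaches such minimizers.

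- **Theorem 1** is a sufficiency theorem for (P) with an integrable control and an adjoint arc that is only locally absolutely continuous off a closed null set $\Sigma$. It needs no constraint qualification, and the multiplier may depend on the critical direction.
- **Corollary 1** recovers the main theorem of [1]. It drops the piecewise constancy of the active set and the sign condition on $\Psi_i''$, uses a smaller cone and a weaker Legendre condition, and gives a stronger growth estimate.
- **Theorem 2** gives necessary and sufficient conditions for this growth under the regularity assumptions (H1)–(H4). Besides the Weierstrass and Jacobi conditions, exactly one more condition appears, and it involves only an arbitrarily small neighborhood of $\Sigma$.

We know of no earlier second-order characterization of this kind for nonlinear control problems. For bounded controls, our results do not include the measure multipliers of [4] or the switching-time terms of [2,3,5].

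Two difficulties arise at $\Sigma$. Taylor's formula is not uniform there, and the second variation contains terms such as $\int y^2/t^2$, which are not compact perturbations of $\int\dot y^2$. We never expand the cost near $\Sigma$. We bound its contribution from below by a boundary term with an arbitrary constant, and we show that this term disappears along suitable cuts.

The argument by contradiction with normalized variations, the function $V$ below and direction-dependent multipliers come from McShane [8] and Hestenes [9], whose method is also that of [1]. Small and large variations are separated in a related way in [2,4,10]. For quadratic functionals, the need for an extra condition at a singular end-point was discovered by Morse and Leighton [11]. The closest nonlinear analogue is geometric: a strictly stable minimal hypersurface whose isolated singularities have regular, strictly minimizing tangent cones is locally minimizing. See Hardt and Simon [12] and Wang [13], which suggested the form of Theorem 2.

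Section 2 states the main result. Section 3 contains the characterization and two examples. Section 4 states four lemmas, Sections 5 and 6 prove the theorems, and Section 7 proves the lemmas. Appendix A supplies an estimate for Example 1.

## 2. The Problem of Bolza and the Main Result

The functions $L,L_\gamma,f,\varphi$ are measurable in $t$ and of class $C^2$ in $(x,u)\in\mathbf R^n\times\mathbf R^m$. The functions $l,l_\gamma,\Psi_i$ are of class $C^2$ on $\mathbf R^p$, $p\ge0$. The letter $C$ denotes constants that may change from line to line. We use the following definitions.

- A *trajectory* is an element $z=(x,u,b)$ of $AC(T;\mathbf R^n)\times L^1(T;\mathbf R^m)\times\mathbf R^p$ that satisfies (1) and along which $L$ and the $L_\gamma$ are integrable. It is *admissible* if it also satisfies (2). Put $\|z\|:=|b|+\max_T|x|$.

- Fix an admissible $z_0=(x_0,u_0,b_0)$. A statement holds *near* $z_0$ if it holds whenever $\|z-z_0\|$ is less than some positive number, which may depend on all quantities chosen before. We call $z_0$ a *strong minimum* if $I(z)\ge I(z_0)$ for admissible $z$ near $z_0$.

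- For a function $c(t,x,u)$, write $c[t]:=c(t,x_0(t),u_0(t))$. Its first and second derivatives in $(x,u)$ at that point are $c'[t]$ and $c''[t]$. The symbol $\Delta$ denotes the increment from $z_0$, so that $\Delta x=x-x_0(t)$, $\Delta c=c(t,x,u)-c[t]$ and $\Delta I=I(z)-I(z_0)$.

- Fix a closed null set $\Sigma\subset T$, possibly empty. Put $T^\circ:=T\setminus\Sigma$ and $d(t):=\operatorname{dist}(t,\Sigma)$. Fix also a continuous weight $A:T^\circ\to\mathbf R^{n\times n}$. Typical choices are $A=d^{-1}\mathrm{Id}$, and $A=0$ if $\Sigma=\emptyset$.

- With $V(\xi):=(1+|\xi|^2)^{1/2}-1$, set
$$\omega(t,x,u):=V(\Delta u)+V(\Delta f)+\min\{|A(t)\Delta x|^2,1\},\qquad \mathcal D(z):=|\Delta b|^2+\int_T\omega\,dt.\tag{3}$$

- The number $h>0$ is always so small that $4h\le t_1-t_0$ and $4h\le d(t_i)$ whenever $t_i\notin\Sigma$. Let $T_h$ consist of the points with $d(t)\ge h$ that lie in a component of $T^\circ$ of length at least $4h$. It is a finite union of compact intervals, and it increases to $T^\circ$ as $h\downarrow0$. Put
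$$N_h:=T\setminus T_h,\qquad\partial_h:=\{a\in T_h: d(a)=h\},\qquad B_h(y):=h\sum_{a\in\partial_h}|A(a)y(a)|^2.$$

- Consider $\Lambda=(\lambda_0,\dots,\lambda_K,\rho,\mu)$, where $\rho:T\to\mathbf R^n$ is locally absolutely continuous on $T^\circ$ and $\mu$ is measurable. Put $I_0:=\lambda_0I+\sum_{\gamma\ge1}\lambda_\gamma I_\gamma$, define $l_0$ and $L_0$ likewise, and set
$$F:=L_0-\langle\rho,f\rangle+\langle\mu,\varphi\rangle-\langle\dot\rho,x\rangle,\qquad\ell:=l_0+\langle\rho(t_1),\Psi_1\rangle-\langle\rho(t_0),\Psi_0\rangle.$$
We call $\Lambda$ a *multiplier* if
  - $\lambda_0\ge0$, and $\lambda_\gamma\ge0$, $\lambda_\gamma I_\gamma(z_0)=0$ for $1\le\gamma\le k$;
  - $\mu_\alpha\ge0$ and $\mu_\alpha\varphi_\alpha[t]=0$ a.e. for $\alpha\in R$;
  - $F'[t]=0$ a.e. and $\ell'(b_0)=0$.

  The last line comprises the adjoint equation, stationarity in $u$ and transversality.

- Given a multiplier, set
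$$G:=\Delta L_0-\langle\rho,\Delta f\rangle-\langle\dot\rho,\Delta x\rangle=\Delta F-\langle\mu,\varphi\rangle.\tag{4}$$
Thus $G\ge\Delta F$ on $\mathcal R$. The *excess of a trajectory near* $\Sigma$ is
$$\mathcal E_h(z):=\int_{N_h}\Delta L_0\,dt-\sum\big[\langle\rho,\Delta x\rangle\big]_a^{a'},$$
where the sum runs over the closures $[a,a']$ of the components of $N_h$. It depends only on the restriction of $(x,u)$ to $\overline{N_h}$. Along a trajectory, $\Delta L_0=G+\frac{d}{dt}\langle\rho,\Delta x\rangle$ on $T_h$, and hence
$$\Delta I_0(z)=\Delta\ell+\int_{T_h}G\,dt+\mathcal E_h(z).\tag{5}$$

- Let $\mathcal H$ be the space of $w=(y,v,\beta)$ with $y$ absolutely continuous, $y(t_i)=\Psi_i'(b_0)\beta$ for $i=0,1$, and
$$\|w\|_{\mathcal H}^2:=|\beta|^2+\int_T(|\dot y|^2+|v|^2+|Ay|^2)\,dt<\infty.$$
The *second variation*
$$J''_\Lambda(w):=\ell''(b_0)\beta^2+\int_TF''[t](y,v)^2\,dt\in(-\infty,+\infty]$$
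is defined whenever the negative part of the integrand is integrable.

- Let $\mathcal C$ be a set of admissible trajectories, and let $1\le\gamma\le K$. We call $I_\gamma$ *differentiable on* $\mathcal C$ if $L_{\gamma u}[\cdot]\in L^2$, if $L_{\gamma x}[\cdot]=g_1+g_2A$ with $g_1\in L^1$ and $g_2\in L^2$, and if
$$\Delta I_\gamma(z)=l_\gamma'(b_0)\Delta b+\int_{\{\omega<1\}}L_\gamma'[t](\Delta x,\Delta u)\,dt+o(\mathcal D(z)^{1/2})$$
as $\mathcal D(z)\to0$ in $\mathcal C$. We then put $I'_\gamma(w):=l_\gamma'(b_0)\beta+\int_TL'_\gamma[t](y,v)\,dt$.

- Given $\mathcal C$ and a set $\mathcal M$ of multipliers, the *critical cone* $\mathcal Y$ consists of the $w\in\mathcal H$ that satisfy
$$\dot y=f'[t](y,v)\quad\text{a.e.}\tag{6}$$
and the following conditions for every $\Lambda\in\mathcal M$.
  - For $\alpha\in S$: $\varphi_\alpha'[t](y,v)=0$ a.e.
  - For $\alpha\in R$: $\varphi'_\alpha[t](y,v)\le0$ and $\mu_\alpha\varphi'_\alpha[t](y,v)=0$ a.e. on $\{\varphi_\alpha[t]=0\}$.
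  - For each differentiable $I_\gamma$ with $I_\gamma(z_0)=0$: $I'_\gamma(w)\le0$, with equality if $\gamma>k$ or $\lambda_\gamma>0$.

In the theorem below, (i) is a Legendre condition and (ii) is a relaxed Weierstrass condition. Condition (iii) concerns $\Sigma$ and is void if $\Sigma=\emptyset$. Condition (iv) is the Jacobi condition. Condition (v) is a Gårding inequality, which is obviously necessary for the conclusion.

**Theorem 1.** *Let $\mathcal C$ be any set of admissible trajectories and $\mathcal M$ a nonempty set of multipliers. Suppose that each $\Lambda\in\mathcal M$ satisfies the following.*

(i) *For almost every $t$, $F_{uu}[t]$ is positive semidefinite on the space of those $v$ with $\varphi_{\alpha u}[t]v=0$ for all $\alpha\in S(t):=S\cup\{\alpha\in R:\mu_\alpha(t)>0\}$.*

(ii) *For every $\eta>0$ and every sufficiently small $h$, there is $g\in L^1(T_h)$ such that $G\ge-\eta\omega-g|\Delta x|^2$ a.e. in $T_h$ along all $z\in\mathcal C$ near $z_0$.*

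(iii) *There is $C_0\ge0$ such that, for every $\eta>0$ and every sufficiently small $h$,*
$$\mathcal E_h(z)\ge-C_0B_h(\Delta x)-\eta\mathcal D(z)\quad\text{for all }z\in\mathcal C\text{ near }z_0.$$

*Suppose also the following.*

(iv) *For each nonnull $w\in\mathcal Y$, there is $\Lambda\in\mathcal M$ for which $J''_\Lambda(w)$ is defined and positive.*

(v) *For some $\delta,C_1>0$, $\max\{\Delta I(z),0\}\ge\delta\mathcal D(z)-C_1\|z-z_0\|^2$ for all $z\in\mathcal C$ near $z_0$.*

*Then, for some $\theta>0$ and all $z\in\mathcal C$ near $z_0$,*
$$I(z)\ge I(z_0)+\theta\,\mathcal D(z).\tag{7}$$
*If $\mathcal C$ contains all admissible trajectories, then $z_0$ is a strict strong minimum of (P).*

For $c=F$ and $c=L_\gamma$, denote by $E_0$ and $E_\gamma$, respectively, the Weierstrass function $c(t,x,u)-c(t,x,u_0)-c_u(t,x,u_0)\Delta u$.

**Corollary 1.** *Let the data and their derivatives of order at most two be bounded on bounded sets. Let $\Sigma=\emptyset$, $A=0$ and $u_0\in L^\infty$. Let $\Lambda$ be a multiplier satisfying* (i), *with $\lambda_0=1$ and $\mu\in L^\infty$. Let $\mathcal C_0$ be a set of admissible trajectories with essentially bounded controls. Suppose that, for some $\delta>0$ and all $z\in\mathcal C_0$ near $z_0$,*
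$$E_0\ge0\ \text{a.e.},\qquad\int_TE_0\ge\delta\max\Big\{\int_TV(\Delta\dot x),\int_TV(\Delta u),\Big|\int_TE_1\Big|,\dots,\Big|\int_TE_K\Big|\Big\}.\tag{8}$$
*If $J''_\Lambda>0$ on $\mathcal Y\setminus\{0\}$, where all the $I_\gamma$ are used in forming $\mathcal Y$, then (7) holds on $\mathcal C_0$ near $z_0$.*

Condition (8) is hypothesis (v) of [1, Theorem 1]. That theorem also requires:

- a piecewise constant active set;
- $F_{uu}[t]\ge0$ on all of $\mathbf R^m$;
- nonnegativity of the $\Psi_i''$ part of $J''_\Lambda$;
- positivity of the remaining part on a cone containing $\mathcal Y$.

Its lower bound for $\Delta I$ is at most a multiple of $|\Delta b|^2$, and so vanishes when $b=b_0$. It therefore follows from Corollary 1.

## 3. A Regular Problem of Bolza with a Singular Set

In this section $\Sigma\ne\emptyset$, $\mathcal M=\{\Lambda\}$ with $\lambda_0=1$, and $\mathcal C$ is the set of all admissible trajectories. Put $\Gamma:=\{\gamma\ge1:I_\gamma(z_0)=0\}$.

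A solution $(y,v)$ of (6) on an interval is *neutral* if $v$ is essentially bounded and, for some $\epsilon>0$ and all $\alpha\in R\cup S$, we have $\varphi'_\alpha[t](y,v)=0$ a.e. on $\{\varphi_\alpha[t]\ge-\epsilon\}$. For $a\in\partial_h$, the *neck* $J_a$ is the subinterval of $T_h$ of length $h$ with end-point $a$. Distinct necks do not overlap. We assume the following.

**(H1)** The functions $L,L_\gamma,f,\varphi$ and their first two derivatives in $(x,u)$ are continuous for $t\in T^\circ$. For $\gamma\ge1$, $L_\gamma$ and these derivatives are bounded when $x$ is bounded. The control $u_0$ is essentially bounded on compact subsets of $T^\circ$. The map $\Psi_i$ is constant if $t_i\in\Sigma$. Finally, $L/(|u|+|f|)\to+\infty$ as $|u|\to\infty$ within $\mathcal R$, uniformly for $(t,x)$ in compact subsets of $T^\circ\times\mathbf R^n$.

**(H2)** At each point of $\mathcal R$ with $t\in T^\circ$, the gradients $\varphi_{\alpha u}$ of the vanishing $\varphi_\alpha$ are linearly independent. For almost every $t$, at most one $\alpha\in R$ has $\varphi_\alpha[t]=\mu_\alpha(t)=0$. The functionals $I_\gamma'$ $(\gamma\in\Gamma)$ are linearly independent on the space of $w\in\mathcal H$ for which $(y,v)$ is neutral and vanishes near $\Sigma$.

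**(H3)** $|F''[t](y,v)^2|\le C(|v|^2+|A(t)y|^2+|y|^2)$ for almost every $t$ and all $(y,v)$.

**(H4)** For all small $h$, all $a\in\partial_h$ and all $\xi\in\mathbf R^n$, there is a neutral solution $(y_{a,\xi},v_{a,\xi})$ on $J_a$, linear in $\xi$, with $y_{a,\xi}=\xi$ at $a$ and $y_{a,\xi}=0$ at the other end. It satisfies
$$\int_{J_a}(|\dot y_{a,\xi}|^2+|v_{a,\xi}|^2+|Ay_{a,\xi}|^2)\,dt\le Ch|A(a)\xi|^2,$$
with $C$ independent of $h$, $a$ and $\xi$. In particular, $A(a)$ is invertible.

Without mixed constraints, (H4) holds for $\dot x=u$ and $A=d^{-1}\mathrm{Id}$, with $y_{a,\xi}$ affine. By Hermite interpolation, it also holds for $\dot x_1=x_2,\dots,\dot x_n=u$ and $A=\operatorname{diag}(d^{-n},\dots,d^{-1})$. Note that (H3) and (H4) involve only derivatives along $z_0$. Under (H1), every $I_\gamma$ is differentiable on $\mathcal C$, as checked in Section 6.

**Theorem 2.** *Let $\Sigma\neq\emptyset$, let $\Lambda$ be a multiplier with $\lambda_0=1$, and assume* (H1)–(H4). *Then (7) holds for some $\theta>0$ and all admissible $z$ near $z_0$ if and only if the following hold for some $\delta>0$.*

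(a) *$G(t,x_0(t),u)\ge\delta\,\omega(t,x_0(t),u)$ for almost every $t$ and all $u$ with $(t,x_0(t),u)\in\mathcal R$.*

(b) *$J''_\Lambda(w)>0$ for all nonnull $w\in\mathcal Y$.*

(c) *There is a neighborhood $N$ of $\Sigma$ such that $\Delta I_0(z)\ge\delta\mathcal D(z)$ for all trajectories $z$ near $z_0$ with $b=b_0$ and $(x,u)=(x_0,u_0)$ outside $N$.*

*Moreover, if $z_0$ is a strong minimum, with or without growth, then $J''_\Lambda\ge0$ on $\mathcal Y$.*

In both examples, $T=[0,1]$, $n=m=1$, $\dot x=u$, $\Sigma=\{0\}$ and $A=1/t$. There are no mixed constraints. The first example is modeled on the Lagrangians of [6].

**Example 1.** Put $\zeta:=\frac8{27}x^3-t^2$ and $\Theta(\sigma):=1-\sigma/3+M\sigma^2$, where $M\ge M_0$ and $M_0\geq1$ is the absolute constant of Appendix A. For $\kappa\in\mathbf R$, minimize
$$\int_0^1\{u^2\Theta(\zeta u^6)-\kappa\zeta^2\}\,dt,\qquad x(0)=0,\quad x(1)=\tfrac32.$$

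Take $x_0=\frac32t^{2/3}$, so that $u_0=t^{-1/3}$ and $\zeta[t]=0$. Then $L_u[t]=2t^{-1/3}$ and $L_x[t]=-\frac23t^{-4/3}$. Thus $\rho=2t^{-1/3}$ gives a multiplier, with $\rho(0)$ arbitrary, and no nontrivial multiplier has a bounded adjoint arc. Also,
$$\tfrac12F''[t](y,v)^2=v^2-\frac{16}{3}\frac{yv}t+\Big(4M-\frac49\Big)\frac{y^2}{t^2}-4\kappa t^{8/3}y^2.$$
Since $\Theta\ge\frac12$, assumptions (H1)–(H4) hold. Condition (a) holds because $G(t,x_0,u)=|\Delta u|^2$. Appendix A proves (c) for every $\kappa$.

By Hardy's inequality, $\mathcal Y$ is identified with $H_0^1(0,1)$. Integration by parts gives
$$\tfrac12J''_\Lambda=\int_0^1\Big\{\dot y^2+\Big(4M-\frac{28}9\Big)\frac{y^2}{t^2}-4\kappa t^{8/3}y^2\Big\}dt.$$
The last term is compact on $H_0^1$, so positivity is lost at the first eigenvalue $\kappa_1>0$. For $\kappa>0$, the finite-energy solutions of the Jacobi equation are the multiples of
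$$\sqrt t\,J_\nu\big(\tfrac67\sqrt\kappa\,t^{7/3}\big),\qquad\nu=\tfrac1{14}\sqrt{144M-103},$$
where $J_\nu$ is the Bessel function. Hence $\kappa_1=(7j_\nu/6)^2$, where $j_\nu$ is its first positive zero.

By Theorem 2, *$x_0$ is a strong minimum with growth (7) if $\kappa<\kappa_1$, and it is not a strong minimum if $\kappa>\kappa_1$.*

**Example 2.** We show that (c) can be neither omitted nor weakened to strict minimality.

First, take $\kappa=0$ in Example 1 and replace $\Theta$ by a smooth function with values in $[\frac12,\frac54]$ that equals $\Theta$ near $0$. The Lagrangian is unchanged on a neighborhood of $\{(t,x_0(t),u):t\in T,\ u\in\mathbf R\}$. Conditions (H1)–(H4), (a) and (b) still hold. On $[0,h]$, however, the chord of $x_0$ costs at most $\frac54\cdot\frac94h^{1/3}$, which is less than the cost $3h^{1/3}$ of $x_0$. Thus $x_0$ is not a strong minimum. In particular, no condition on the germ of $L$ along that set can replace (c).

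Second, in the spirit of [11], minimize
$$-\frac{b^2}4+\int_0^1\Big(u-\frac x{4t}\Big)^2dt,\qquad x(0)=0,\quad x(1)=b,$$
and take $z_0=0$ and $\rho=0$. Then (H1)–(H4) and (a) hold. The identity
$$\Big(\dot y-\frac y{4t}\Big)^2=\Big(\dot y-\frac{3y}{4t}\Big)^2+\frac d{dt}\frac{y^2}{2t}$$
gives $\frac12J''_\Lambda=\beta^2/4+\int_0^1(\dot y-3y/(4t))^2dt$, so (b) holds. Every trajectory $z\neq z_0$ with $b=0$ has positive cost. Yet $x=\tau t^{1/4}$ has cost $-\tau^2/4$, so $z_0$ is not a strong minimum.

## 4. Auxiliary Results

The lemmas of this section are proved in Section 7. The first two need only the assumptions of Section 2.

**Lemma 1.** *Trajectories with $\|z-z_0\|\le1$ satisfy $\|z-z_0\|^2\le C\mathcal D(z)$.*

*Let $z_q$ be trajectories with $0<\tau_q:=\mathcal D(z_q)^{1/2}\to0$, and put $(y_q,v_q,\beta_q):=(z_q-z_0)/\tau_q$. Let $\omega_q$ be $\omega$ along $z_q$, and let $\chi_q$ be the indicator of $\{\omega_q<1\}$. Then there are a subsequence and $w=(y,v,\beta)\in\mathcal H$ such that $\omega_q\to0$ a.e., $\beta_q\to\beta$, $y_q\to y$ uniformly, and*
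$$\chi_q(\dot y_q,v_q,Ay_q)\rightharpoonup(\dot y,v,Ay)\quad\text{in }L^2.$$

**Lemma 2.** *If $(y,v,\beta)\in\mathcal H$, then $\liminf_{h\to0}B_h(y)=0$.*

For the other two lemmas, assume the hypotheses of Theorem 2.

**Lemma 3.** *Let $\mathcal K$ be a compact subset of $\mathcal R\cap\{t\in T^\circ\}$. For every small $\epsilon>0$ there is a function $U(\mathbf p;x,e)$, defined for $\mathbf p=(t,\bar x,\bar u)\in\mathcal K$ and $(x,e)$ in a ball of fixed radius about $(\bar x,0)$, with the following properties. It is Borel in $\mathbf p$ and $C^2$ in $(x,e)$, with uniformly bounded derivatives. It satisfies*
$$U=\bar u+e+Q(\mathbf p)(x-\bar x)+O(|e|^2+|x-\bar x|^2)$$
*for a bounded matrix function $Q$, and*
$$\varphi_\alpha(t,x,U)=\varphi_\alpha(\mathbf p)+\varphi_{\alpha u}(\mathbf p)e\ \text{ if }\varphi_\alpha(\mathbf p)\ge-\epsilon,\qquad\varphi_\alpha(t,x,U)<0\ \text{ otherwise.}\tag{9}$$

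For $\mathbf p=(t,x_0(t),u_0(t))$ with $t\in T_h$, we write $U_0(t,x,e)$ and $Q_0(t)$. Differentiating (9) gives
$$\varphi'_\alpha[t](y,v)=\varphi_{\alpha u}[t](v-Q_0y)\quad\text{if }\varphi_\alpha[t]\ge-\epsilon.\tag{10}$$
For fixed $h$, we use only a finite-dimensional family of neutral solutions. We always take $\epsilon$ so small that (10) vanishes for all of them.

Each component of $T_h$ contains at most one of $t_0,t_1$. Its *entrance* is that point if there is one, and its left end otherwise. Its other end, the *exit*, belongs to $\partial_h$.

By (H2), choose neutral $w_\gamma\in\mathcal H$ $(\gamma\in\Gamma)$ that vanish near $\Sigma$ and are dual to the $I'_\gamma$. Fix $h$ so small that they vanish on $N_h$. Let $\mathcal B$ be the space of variations on $T_h$ spanned by the $w_\gamma$ and by the $(y_{a,\xi},v_{a,\xi},0)$, extended by zero, where $a$ runs over the exits. Consider the linear map
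$$\Xi_0:\ w\mapsto\Big(y\text{ at the exits},\ \big(l'_\gamma(b_0)\beta+\textstyle\int_{T_h}L'_\gamma[t](y,v)\,dt\big)_{\gamma\in\Gamma}\Big).$$
On $\mathcal B$ it is block triangular with identity diagonal blocks, and so it is an isomorphism. For $\pi=(y,v,\beta)\in\mathcal B$, put $e_\pi:=v-Q_0y$ and $\beta_\pi:=\beta$.

Fix a bounded measurable $\bar u$ with $\bar{\mathbf p}(t):=(t,x_0(t),\bar u(t))\in\mathcal R$ a.e. in $T_h$. Given $e\in L^\infty(T_h;\mathbf R^m)$, $b\in\mathbf R^p$, a measurable $E\subset T_h$ and $\pi\in\mathcal B$, use the parameter $b+\beta_\pi$ and the feedback
$$u=U_0(t,x,e+e_\pi)\ \text{ off }E,\qquad u=U(\bar{\mathbf p}(t);x,0)\ \text{ on }E.\tag{11}$$
Solve the state equation on each component of $T_h$ from its entrance. The starting value is $\Psi_i(b+\beta_\pi)$ at $t_i$, and the value of $x_0$ at any other entrance. Put
$$\Xi(\pi):=\Big(\Delta x\text{ at the exits},\ \big(\Delta l_\gamma+\textstyle\int_{T_h}\Delta L_\gamma\,dt\big)_{\gamma\in\Gamma}\Big).$$

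**Lemma 4.** *If $\sigma:=\|e\|_\infty+|b-b_0|+|E|$ and the vector $\varsigma$ are small, then $\Xi(0)=O(\sigma)$, and there is $\pi\in\mathcal B$ with*
$$\Xi(\pi)=\varsigma,\qquad|\pi|\le C|\Xi(0)-\varsigma|.$$
*The corresponding $\Delta x$ on $T_h$ and $\Delta u$ on $T_h\setminus E$ are uniformly $O(\sigma+|\pi|)$. The constants may depend on $h$ and $\bar u$.*

## 5. Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Suppose the conclusion is false. Then there are $z_q\in\mathcal C$ with $\|z_q-z_0\|\to0$ and
$$\Delta I(z_q)<\tau_q^2/q,\qquad\tau_q^2:=\mathcal D(z_q).\tag{12}$$
Here $\tau_q>0$, because $\mathcal D$ vanishes only at $z_0$. By (v), $(\delta-1/q)\tau_q^2\le C_1\|z_q-z_0\|^2$. Hence $\tau_q\to0$, and the limit $w$ given by Lemma 1 satisfies $(|\beta|+\max|y|)^2\ge\delta/C_1$. Thus $w\ne0$.

We show that $w\in\mathcal Y$ and that $J''_\Lambda(w)\le0$ for each $\Lambda\in\mathcal M$ for which it is defined. This contradicts (iv). Fix $\Lambda\in\mathcal M$ and $\eta>0$.

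*Step 1: good sets.* By (i) and Finsler's lemma, for almost every $t$ there is an integer $j$ such that
$$F_{uu}[t]v^2+\eta|v|^2+j\sum_{\alpha\in S(t)}(\varphi_{\alpha u}[t]v)^2\ge0\quad\text{for all }v\in\mathbf R^m.\tag{13}$$
Call a measurable set $Y\subset T^\circ$ *good* if the following hold on it.

- $\omega_q\to0$ uniformly, and a single $j$ works in (13).
- $\rho$ and $\mu$ are bounded, and each $\mu_\alpha$ $(\alpha\in R)$ is bounded away from zero where it is positive.
- For $c=L,L_\gamma,f,\varphi$, the derivatives $c'[t]$ and $c''[t]$ are bounded, and $c''(t,x,u)\to c''[t]$ uniformly in $t$ as $(\Delta x,\Delta u)\to0$.

Apply Egorov's theorem to $\omega_q$ and to the moduli of continuity of the $c''$ at $(x_0(t),u_0(t))$, which are measurable in $t$. It shows that an increasing sequence of good sets exhausts $T$ up to a null set.

On a good set, $\chi_q=1$ for large $q$. Hence $(\dot y_q,v_q)\rightharpoonup(\dot y,v)$ in $L^2(Y)$. Also $\int_Y|v_q|^2\le3$, because $|\xi|^2=V(\xi)(2+V(\xi))$. Along $z_q$, Taylor's formula and $F'[t]=0$ give
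$$\Delta c/\tau_q-c'[t](y_q,v_q)\to0\quad\text{in }L^2(Y)\qquad(c=f,\varphi),\tag{14}$$
$$\tau_q^{-2}\int_Y\Delta F\,dt=\tfrac12\int_YF''[t](y_q,v_q)^2dt+o(1).\tag{15}$$
Passing to weak limits in (14), we obtain (6). We also obtain $\varphi'_\alpha[t](y,v)=0$ a.e. for $\alpha\in S$, and $\varphi'_\alpha[t](y,v)\le0$ a.e. on $\{\varphi_\alpha[t]=0\}$ for $\alpha\in R$.

If $I_\gamma$ is differentiable on $\mathcal C$, Lemma 1 gives
$$\Delta I_\gamma(z_q)/\tau_q\to I'_\gamma(w).\tag{16}$$
Thus $I_\gamma'(w)\le0$ if $I_\gamma(z_0)=0$, with equality if $\gamma>k$.

*Step 2: complementarity.* Take $h$ small enough for (ii) and (iii), and let $Y\subset T_h$ be good. By (4) and (5),
$$\lambda_0\Delta I(z_q)=s_q+\Delta\ell+\int_Y\Delta F\,dt+\int_{T_h\setminus Y}G\,dt+\mathcal E_h(z_q),\tag{17}$$
where
$$s_q:=\sum_{\gamma=1}^k\lambda_\gamma|I_\gamma(z_q)|+\sum_{\alpha\in R}\int_Y\mu_\alpha|\varphi_\alpha(t,x_q,u_q)|\,dt\ge0.$$
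Transversality gives $\Delta\ell/\tau_q^2\to\frac12\ell''(b_0)\beta^2$. By (ii) and (iii),
$$\liminf_{q\to\infty}\tau_q^{-2}\Big(\int_{T_h\setminus Y}G\,dt+\mathcal E_h(z_q)\Big)\ge-2\eta-\int_{T_h\setminus Y}g|y|^2dt-C_0B_h(y).\tag{18}$$
Together with (12), (15) and (17), this yields $s_q=O(\tau_q^2)$. By (16), $I'_\gamma(w)=0$ for each differentiable $I_\gamma$ with $\gamma\le k$ and $\lambda_\gamma>0$.

On $Y_\alpha:=\{t\in Y:\alpha\in S(t)\}$, the function $\varphi_\alpha(t,x_q,u_q)$ tends to zero uniformly and has $L^1$ norm $O(\tau_q^2)$. Its $L^2$ norm is therefore $o(\tau_q)$. By (14),
$$\varphi'_\alpha[t](y_q,v_q)\to0\quad\text{strongly in }L^2(Y_\alpha).\tag{19}$$
In particular, $\varphi'_\alpha[t](y,v)=0$ a.e. in $Y_\alpha$. Since $Y$, $h$ and $\Lambda$ are arbitrary, $w\in\mathcal Y$.

*Step 3: the second variation.* By (13), the form
$$F''[t](y,v)^2+\eta|v|^2+j\sum_{\alpha\in S(t)}(\varphi'_\alpha[t](y,v))^2$$
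is convex in $v$. Its coefficients are bounded on $Y$, so its integral over $Y$ is lower semicontinuous along $(y_q,v_q)$. Using (19) and $\int_Y|v_q|^2\le3$, we get
$$\liminf_{q\to\infty}\int_YF''[t](y_q,v_q)^2dt\ge\int_YF''[t](y,v)^2dt-3\eta.$$
Now divide (17) by $\tau_q^2$ and use (12), (15) and (18):
$$\tfrac12\ell''(b_0)\beta^2+\tfrac12\int_YF''[t](y,v)^2dt\le4\eta+\int_{T_h\setminus Y}g|y|^2dt+C_0B_h(y).$$

Suppose $J''_\Lambda(w)$ is defined. First let $Y$ increase to $T_h$. Then let $h\to0$ along a sequence with $B_h(y)\to0$, which exists by Lemma 2. Fatou's lemma gives $\frac12J''_\Lambda(w)\le4\eta$. Since $\eta$ is arbitrary, $J''_\Lambda(w)\le0$. ∎

**Proof of Corollary 1.** It suffices to prove (7) on $\mathcal C:=\{z\in\mathcal C_0:\Delta I(z)\le\mathcal D(z)\}$.

Let $c$ be $F$ or $L_\gamma$, with Weierstrass function $E$. We have $|\xi|\le V(\xi)+\sqrt{2V(\xi)}$. Hence, for each $\eta>0$ and all small $|\Delta x|$,
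$$|\Delta c-c'[t](\Delta x,\Delta u)-E|\le C|\Delta x|(|\Delta x|+|\Delta u|)\le\eta\omega+C_\eta|\Delta x|^2.\tag{20}$$
Since $G\ge\Delta F$ and $E_0\ge0$, condition (ii) follows. Condition (iii) is void. By (5) and (20),
$$\Delta I\ge\Delta I_0\ge\int_TE_0\,dt-\eta\mathcal D-C_\eta\|z-z_0\|^2.$$
By (8), $\int_TE_0\ge\frac\delta2(\mathcal D-|\Delta b|^2)$. Taking $\eta=\delta/4$ gives (v).

The same inequality and Lemma 1 give $\int_TE_0\le C\mathcal D$ on $\mathcal C$ near $z_0$. Then (8) gives $|\int_TE_\gamma|\le C\mathcal D$. Moreover, $|\Delta x|+|\Delta u|\le3\omega$ on $\{\omega\ge1\}$ when $|\Delta x|\le1$. Hence (20) shows that every $I_\gamma$ is differentiable on $\mathcal C$, with remainder $O(\mathcal D)$. Thus (iv) holds, and Theorem 1 applies. ∎

## 6. Proof of Theorem 2

By (H1), $\Delta L_\gamma-L'_\gamma[t](\Delta x,\Delta u)=O(|\Delta x|^2+\omega)$ on $\{\omega<1\}$, and $|\Delta L_\gamma|\le C\le C\omega$ on $\{\omega\ge1\}$. With Lemma 1, this shows that every $I_\gamma$ is differentiable.

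The functionals $I'_\gamma$ are continuous on $\mathcal H$, and so is $J''_\Lambda$ by (H3). The equation $F_u[t]=0$ and (H2) show that $\mu$ is essentially bounded on each $T_h$. Then $F_x[t]=0$ shows the same for $\dot\rho$.

### Sufficiency

Assume (a)–(c), with $\delta\le1$. We verify the hypotheses of Theorem 1. Condition (iv) is (b).

*Step 1: condition* (i). Fix $t$ outside a null set, and let $v$ be as in (i). By (H2), after changing the sign of $v$ if necessary, $\varphi_{\alpha u}[t]v\le0$ for every active $\alpha$. By (9), for small $\tau>0$ the value $u=U_0(t,x_0(t),\tau v)$ satisfies the mixed constraints and $\langle\mu,\varphi\rangle=0$. So (a) gives
$$0\le G=\Delta F=\tfrac12\tau^2F_{uu}[t]v^2+o(\tau^2).$$

*Step 2: condition* (ii). We claim that, for almost every $t\in T_h$ and all $(t,x,u)\in\mathcal R$ with $|\Delta x|$ less than a constant depending on $h$,
$$G\ge\tfrac\delta4\,\omega-C_h|\Delta x|^2.\tag{21}$$
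We have $G\ge L-C(1+|f|)$ and $\omega\le|u|+|f|+C$. By (H1), therefore, $G\ge\omega$ when $|u|$ is large. So we may assume that $\mathbf p=(t,x,u)$ lies in a fixed compact set $\mathcal K$.

Put $u':=U(\mathbf p;x_0(t),0)$. Then $(t,x_0(t),u')\in\mathcal R$ and $|u'-u|\le C|\Delta x|$. Furthermore,
$$|G(t,x,u)-G(t,x_0,u')|\le C|\Delta x|(|\Delta x|+|\Delta u|).\tag{22}$$
To see this, suppose first that $|\Delta u|$ is less than a small constant. Then every $\alpha$ with $\mu_\alpha(t)\ne0$ has $\varphi_\alpha(\mathbf p)\ge-\epsilon$, so $\langle\mu,\varphi\rangle$ takes the same value at the two points. The left side of (22) is then a difference of values of $F$, and (22) follows from $F'[t]=0$. If $|\Delta u|$ is at least that constant, (22) follows from the Lipschitz continuity of $G$.

Since $V(\xi+\xi')\le2V(\xi)+|\xi'|^2$, we also have $\omega(t,x,u)\le2\omega(t,x_0,u')+C|\Delta x|^2$. Apply (a) at $u'$, and use (22), Young's inequality and the bound $|\Delta u|^2\le C\omega$ on $\mathcal K$. This proves (21), and hence (ii).

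*Step 3: conditions* (iii) *and* (v). Take $h$ so small that $\{d\le2h\}\subset N$. This set contains $N_h$ and all the necks.

On a neck $J_a$, solve the state equation with the feedback $U_0(t,x,v_{a,\xi'}-Q_0y_{a,\xi'})$ and with $x=x_0$ at the end opposite to $a$. The map $\xi'\mapsto\Delta x(a)$ is $C^1$, and its derivative at $0$ is the identity. For each small $\xi$, we therefore obtain a solution with $\Delta x(a)=\xi$ and
$$(\Delta x,\Delta u)=(y_{a,\xi},v_{a,\xi})+o(|\xi|)\quad\text{uniformly on }J_a.$$
By (9) and (10), it satisfies the mixed constraints and $G=\Delta F$ along it. By (H3) and (H4),
$$\int_{J_a}G\,dt=\tfrac12\int_{J_a}F''[t](y_{a,\xi},v_{a,\xi})^2dt+o(|\xi|^2)\le C_0h|A(a)\xi|^2.$$
How small $\xi$ must be depends on $h$, but $C_0$ does not.

Let $z$ be admissible and near $z_0$. Define $\hat z$ to have parameter $b_0$ and to equal:

- $z$ on $N_h$;
- the solution just constructed, with $\xi=\Delta x(a)$, on each neck $J_a$;
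- $z_0$ elsewhere.

This is a trajectory, because $\Psi_i$ is constant when $t_i\in\Sigma$. Also $\mathcal E_h(\hat z)=\mathcal E_h(z)$. Applying (c) and (5) to $\hat z$, we obtain
$$\mathcal E_h(z)\ge\delta\int_{N_h}\omega\,dt-C_0B_h(\Delta x).\tag{23}$$
This gives (iii). For one fixed $h$, (5), (21) and (23) give
$$\Delta I\ge\Delta I_0\ge\tfrac\delta4\mathcal D-C\|z-z_0\|^2,$$
which is (v). Theorem 1 now yields (7).

### Necessity

Assume (7). In Steps 4 and 6, solutions given by Lemma 4 with $\Delta x=0$ at the exits are extended by $z_0$ to $N_h$, so that $\mathcal E_h=0$. In all three steps, the isoperimetric constraints with $\gamma\notin\Gamma$ remain strict, because their increments are small.

*Step 4: condition* (a). Suppose (a) fails for $\delta=\theta$. By the measurable selection theorem, there are a small $h$, a number $c>0$, a set $E_*\subset T_h$ of positive measure and a bounded measurable $\bar u$ such that
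$$(t,x_0,\bar u)\in\mathcal R,\qquad(G-\theta\omega)(t,x_0,\bar u)\le-c\quad\text{on }E_*.$$
Put $\bar u=u_0$ off $E_*$. Apply Lemma 4 with $e=0$, $b=b_0$, $\varsigma=0$ and a set $E\subset E_*$ of small measure $\tau$.

The resulting $z$ is admissible, $\pi=O(\tau)$, $\|z-z_0\|=O(\tau)$ and $\Delta I=\Delta I_0$. Off $E$ we have $G=\Delta F=O(\tau^2)$. On $E$ we have $(x,u)=(x_0,\bar u)+O(\tau)$. By (5),
$$\Delta I-\theta\mathcal D\le-c\tau+O(\tau^2),$$
which contradicts (7).

*Step 5: condition* (c). Fix $h$ as in Lemma 4, and let $N\subset N_h$ be a neighborhood of $\Sigma$ of small measure. Let $z$ be as in (c). By (H1), $|\Delta L_\gamma|\le C\min\{1,|\Delta x|+|\Delta u|\}$. The Cauchy–Schwarz inequality and Lemma 1 give
$$|\Delta I_\gamma(z)|\le C|N|,\qquad|\Delta I_\gamma(z)|^2\le C|N|\,\mathcal D(z).$$

On $T_h$, replace $z$ by the solution from Lemma 4 with $\sigma=0$ and $\varsigma=(0,(-\Delta I_\gamma(z))_{\gamma\in\Gamma})$. The resulting $\hat z$ is admissible and satisfies
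$$\|\hat z-z_0\|\le\|z-z_0\|+C|N|,\qquad\mathcal D(\hat z)\ge\mathcal D(z).$$
Moreover, $I_\gamma(\hat z)=0$ for $\gamma\in\Gamma$, and $G=\Delta F$ on $T_h$. By (5) and (7),
$$\theta\mathcal D(z)\le\Delta I(\hat z)=\Delta I_0(\hat z)=\Delta I_0(z)+O(|\pi|^2)\le\Delta I_0(z)+C|N|\mathcal D(z).$$
The constant does not depend on $N$. So (c) holds with $\delta=\theta/2$ when $|N|$ is small.

*Step 6: condition* (b). Call $w\in\mathcal Y$ *simple* if:

- $(y,v)$ vanishes on some $N_h$;
- $v$ is essentially bounded;
- for some $\epsilon_1>0$ and all $\alpha$, $\varphi'_\alpha[t](y,v)=0$ a.e. on $\{-\epsilon_1\le\varphi_\alpha[t]<0\}$.

Let $w$ be simple, and take $h$ small. Apply Lemma 4 with $E=\emptyset$ and
$$e=\tau(v-Q_0y),\qquad b=b_0+\tau\beta,\qquad\varsigma=(0,(\tau I'_\gamma(w))_{\gamma\in\Gamma}).$$
Linearizing the state equation gives $\Xi(0)-\varsigma=o(\tau)$. Hence $\pi=o(\tau)$, and the resulting solution is $z_0+\tau w+o(\tau)$ uniformly.

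By (9), (10) and the definition of $\mathcal Y$, this solution is admissible for small $\tau>0$, and along it $\langle\mu,\varphi\rangle=0$ and $\Delta I=\Delta I_0$. By (5), $\Delta I=\frac12\tau^2J''_\Lambda(w)+o(\tau^2)$. Also $\mathcal D\ge\frac12\tau^2\|w\|^2_{\mathcal H}+o(\tau^2)$. Therefore
$$J''_\Lambda(w)\ge\theta\|w\|^2_{\mathcal H}.\tag{24}$$

It remains to show that simple elements are dense in $\mathcal Y$. Let $w\in\mathcal Y$. Set $(y,v)$ equal to zero on $N_h$, and subtract $(y_{a,y(a)},v_{a,y(a)})$ on each neck. By (H4), the squared $\mathcal H$-norm of the change is at most
$$\int_{N_h}(|\dot y|^2+|v|^2+|Ay|^2)\,dt+CB_h(y).$$
By Lemma 2, this tends to zero along a sequence $h\to0$. Add the combination of the fixed $w_\gamma$ that restores the values $I'_\gamma(w)$ for $\gamma\in\Gamma$. This combination also tends to zero. Neutral solutions do not affect the pointwise conditions defining $\mathcal Y$, so the result lies in $\mathcal Y$. We may therefore assume that $(y,v)$ vanishes on $N_h$ for a fixed small $h$.

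Put $e:=v-Q_0y$. Let $e_j:=e$ at the points where $|e|\le j$ and no $\varphi_\alpha[t]$ lies in $[-1/j,0)$, and let $e_j:=0$ elsewhere. Then $e_j\to e$ in $L^2(T_h)$. Solve (6) on $T_h$ with $v_j=e_j+Q_0y_j$, keeping $\beta$ and the entrance values of $y$. Add the element of $\mathcal B$ that restores the value of $\Xi_0$. This element tends to zero. By (10), the resulting variations, extended by zero, are simple for large $j$, and they converge to $w$.

Thus (24) holds on all of $\mathcal Y$, which proves (b). This step is also valid for $\theta=0$, which proves the last assertion of the theorem. ∎

## 7. Proof of Lemmas 1–4

**Proof of Lemma 1.** From $|\xi|^2=V(\xi)(2+V(\xi))$ and $|\xi|\le1+V(\xi)$ we get
$$|\Delta\dot x|^2+|\Delta u|^2+|A\Delta x|^2\le3\omega\ \text{ on }\{\omega<1\},\qquad|\Delta\dot x|\le2\omega\ \text{ on }\{\omega\ge1\}.$$
Since $\Delta x(t_0)=\Psi_0(b)-\Psi_0(b_0)$, it follows that $\|z-z_0\|\le C(\mathcal D^{1/2}+\mathcal D)$ when $|\Delta b|\le1$. This gives the first assertion if $\mathcal D\le1$. The assertion is trivial if $\mathcal D>1$.

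For the sequence, $\int\omega_q\to0$, $|\beta_q|\le1$, and $\chi_q(\dot y_q,v_q,Ay_q)$ is bounded in $L^2$. Pass to a subsequence along which $\omega_q\to0$ a.e., $\beta_q\to\beta$, and this triple converges weakly. Then $y_q(t_i)\to\Psi'_i(b_0)\beta$, and
$$\int_T(1-\chi_q)|\dot y_q|\,dt\le2\tau_q\to0.$$
The primitives of $\chi_q\dot y_q$ are equicontinuous and converge pointwise. So $y_q$ converges uniformly to an absolutely continuous $y$ whose derivative is the weak limit of $\chi_q\dot y_q$. Finally, $\chi_qAy_q\to Ay$ a.e., which identifies the third weak limit. ∎

**Proof of Lemma 2.** As $h$ varies, each point of $\partial_h$ moves with unit speed away from an end of its component of $T^\circ$. No point of $T^\circ$ is visited twice. Hence, for small $h_0$,
$$\int_0^{h_0}B_h(y)\frac{dh}h\le\int_T|Ay|^2dt<\infty.$$
Since $\int_0^{h_0}dh/h=\infty$, the lower limit is zero. ∎

**Proof of Lemma 3.** By (H2) and compactness, for small $\epsilon$ the rows $\varphi_{\alpha u}(\mathbf p)$ with $\varphi_\alpha(\mathbf p)\ge-\epsilon$ are linearly independent, uniformly in $\mathbf p\in\mathcal K$. The Moore–Penrose right inverse $\Pi(\mathbf p)$ of the matrix they form is therefore bounded and Borel.

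Substitute $U=\bar u+e+\Pi(\mathbf p)\nu$ into the equations in (9). They hold at $(x,e,\nu)=(\bar x,0,0)$. At that point, their derivative in $\nu$ is the identity and their derivative in $e$ is zero. The implicit function theorem applies with uniform constants and gives $U$ with the stated expansion. The other constraints are less than $-\epsilon$ at $\mathbf p$, so they remain negative on a ball of fixed radius. ∎

**Proof of Lemma 4.** The right side of the state equation with feedback (11) is $C^1$ in $(x,\pi)$, with uniformly bounded and equicontinuous derivatives. At $x=x_0(t)$, it differs from $\dot x_0$ by $O(\sigma+|\pi|)$ in $L^1$. Gronwall's inequality gives existence of the solution, the bounds on $\Delta x$ and $\Delta u$, and $\Xi(0)=O(\sigma)$.

The map $\Xi$ is $C^1$. As $(\sigma,\pi)\to0$, the coefficients of the variational equation and of the linearized integrals converge in $L^1$ to those along $z_0$. Hence $\Xi'(\pi)\to\Xi_0|_{\mathcal B}$. For small $\sigma$ and $\varsigma$, the map
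$$\pi\mapsto\pi-(\Xi_0|_{\mathcal B})^{-1}(\Xi(\pi)-\varsigma)$$
is thus a $\frac12$-contraction of a fixed small ball into itself. Its fixed point has the required properties. ∎

## Appendix A

**Proposition A1.** *There is $M_0\ge1$ such that condition* (c) *holds in Example 1 for all $M\ge M_0$ and all $\kappa\in\mathbf R$.*

**Proof.** Let $\psi(X)$ equal $-1$ for $X\le0$, $6X-1$ for $0\le X\le\frac13$, and $3X$ for $X\ge\frac13$. With either one-sided derivative at the corners, we have $0\le\psi'\le6$ and $2X\psi'-\psi\ge1$.

Along a trajectory, put $X:=x/x_0$, $P:=u/u_0$ and $W:=t^{1/3}\psi(X)$. Then $\zeta u^6=(X^3-1)P^6$ and $\dot X=\frac2{3t}(P-X)$. Hence, almost everywhere,
$$u^2\Theta(\zeta u^6)-\dot W=t^{-2/3}\Phi,\qquad\Phi:=P^2\Theta((X^3-1)P^6)-\tfrac23\psi'P+\tfrac13(2X\psi'-\psi).$$

Since $\Theta\ge\frac12$, we have $u\in L^2$, and so $|x|\le C\sqrt t$. Therefore $|W|\le t^{1/3}+2t^{-1/3}|x|\to0$ as $t\to0$. Also $W(1)=3=I(z_0)$. It follows that
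$$\Delta I=\int_0^1t^{-2/3}\Phi\,dt-\kappa\int_0^1\zeta^2dt.\tag{A1}$$

We claim that, for large $M$, there is $\delta_0>0$ with
$$\Phi\ge\delta_0\big[(P-1)^2+\min\{(X-1)^2,1\}\big].\tag{A2}$$
Put $\xi:=X^3-1$. For $|X-1|\le\frac18$,
$$\Phi=(P-1)^2+(X-1)-\tfrac13\xi P^8+M\xi^2P^{14}.$$

*Case 1: $|X-1|\le\frac18$ and $|P-1|\le\frac12$.* We have
$$X-1-\tfrac13\xi P^8=(X-1-\tfrac13\xi)+\tfrac13\xi(1-P^8)\ge-\tfrac12(P-1)^2-C(X-1)^2,$$
with $C$ absolute. Also $M\xi^2P^{14}\ge2^{-12}M(X-1)^2$. So (A2) holds for large $M$.

*Case 2: $|X-1|\le\frac18$ and $|P-1|\ge\frac12$.* Here $X-1\ge-\frac12(P-1)^2$, $P^2\le9(P-1)^2$ and $\Theta-1\ge-1/(36M)$. Hence $\Phi\ge\frac14(P-1)^2$. Since $|X-1|\le|P-1|$, (A2) follows.

*Case 3: $|X-1|\ge\frac18$.* Here $|\xi|\ge\frac14$, and $\Theta(\sigma)\ge\frac12+\frac M2\sigma^2$. For large $M$,
$$\Phi\ge\tfrac12P^2+\tfrac M{32}P^{14}-4|P|+\tfrac13\ge\tfrac12P^2+\tfrac16.$$
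This completes the proof of (A2).

By (3),
$$\omega\le t^{-2/3}\big[(P-1)^2+\tfrac94\min\{(X-1)^2,1\}\big].$$
So the first integral in (A1) is at least $\frac49\delta_0\mathcal D$. If $x=x_0$ outside $[0,h]$ and $\max|\Delta x|\le h\le1$, then $\zeta^2\le C|\Delta x|^2\le Ch^2\omega$. Thus
$$\Delta I\ge\big(\tfrac49\delta_0-C|\kappa|h^2\big)\mathcal D,$$
and (c) holds with $N=[0,h)$ for small $h$. ∎

## References

1. Sánchez Licea, G. Sufficiency for purely essentially bounded optimal controls. *Symmetry* **2020**, *12*, 238.
2. Milyutin, A.A.; Osmolovskii, N.P. *Calculus of Variations and Optimal Control*; American Mathematical Society: Providence, RI, USA, 1998.
3. Osmolovskii, N.P. Sufficient quadratic conditions of extremum for discontinuous controls in optimal control problems with mixed constraints. *J. Math. Sci.* **2011**, *173*, 1–106.
4. Bonnans, J.F.; Dupuis, X.; Pfeiffer, L. Second-order sufficient conditions for strong solutions to optimal control problems. *ESAIM Control Optim. Calc. Var.* **2014**, *20*, 704–724.
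5. Agrachev, A.A.; Motta, M. Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434, 2026.
6. Ball, J.M.; Mizel, V.J. One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation. *Arch. Ration. Mech. Anal.* **1985**, *90*, 325–388.
7. Davie, A.M. Singular minimisers in the calculus of variations in one dimension. *Arch. Ration. Mech. Anal.* **1988**, *101*, 161–177.
8. McShane, E.J. Sufficient conditions for a weak relative minimum in the problem of Bolza. *Trans. Amer. Math. Soc.* **1942**, *52*, 344–379.
9. Hestenes, M.R. *Calculus of Variations and Optimal Control Theory*; John Wiley: New York, NY, USA, 1966.
10. Grabovsky, Y.; Mengesha, T. Direct approach to the problem of strong local minima in calculus of variations. *Calc. Var. Partial Differ. Equ.* **2007**, *29*, 59–83.
11. Morse, M.; Leighton, W. Singular quadratic functionals. *Trans. Amer. Math. Soc.* **1936**, *40*, 252–286.
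12. Hardt, R.; Simon, L. Area minimizing hypersurfaces with isolated singularities. *J. Reine Angew. Math.* **1985**, *362*, 102–129.
13. Wang, Z. Deformations of singular minimal hypersurfaces I, isolated singularities. arXiv:2011.00548, 2020.
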